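# Nonlocal Efficacy Bounds for Adaptive Signal Processing Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The efficacy of an adaptive algorithm is its exponential convergence rate divided by four times its misadjustment. Moustakides showed that, in the limit of vanishing step size, the efficacy of a filter with $N$ coefficients is at most $1/N$, the value attained by LMS-Newton. We bound the exact efficacy at finite step size, for stationary ergodic inputs and gains and independent white noise, without the independence assumption or any mixing condition. If each update uses one error and removes at most a fraction $\beta<1$ of it, the efficacy is at most $\kappa(\beta)/N$. The constant $\kappa(\beta)=1+\beta^2/9+o(\beta^2)$ is explicit and is the best possible over this class of inputs and algorithms. For updates that use $p\ge2$ errors, with gain–input products bounded by constants of sum $\beta\le1/[20(p-1)]$, the efficacy is at most $1/\{N[1-7(p-1)\beta]\}$. For i.i.d. input–gain pairs, under an isotropy condition satisfied by zero-mean Gaussian inputs, we identify the single-error algorithm with the highest mean square rate at every level of misadjustment. Finally, for Gaussian noise, we bound the forgetting rate of updates that are monotone nonlinear functions of the error with normalized slope below one.**

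***Index Terms*—Adaptive filters, convergence rate, LMS-Newton, Lyapunov exponents, misadjustment.**

## I. Introduction

A constant gain adaptive algorithm pays for fast convergence with steady-state error. Algorithms are therefore compared by tuning them to the same misadjustment and asking which converges faster. This leads to the question of how fast any algorithm can be at a given misadjustment.

A broad setting for this question was introduced by Moustakides [1]. The data satisfy

$$y_n=W_*^tX_n+w_n \tag{1}$$

and the unknown vector $W_*$, of length $N$, is estimated by

$$W_n=W_{n-1}+\sum_{i=0}^{p-1}K_{n,i}\,(y_{n-i}-X_{n-i}^tW_{n-1}). \tag{2}$$

In [1], the gains are $K_{n,i}=\mu Z_{n,i}$, where $\mu$ is the step size and the $Z_{n,i}$ are functions of the input history. The rate and the misadjustment are replaced by their first-order terms in $\mu$, derived under the *independence assumption* (IA). The main result [1, Th. 3] is that the resulting efficacy is at most $1/N$, with equality exactly for gains of the LMS-Newton type. This is a local result, and it does not bound the performance at any positive step size.

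For dependent data, small-step expansions have been justified under additional conditions on the dependence [2]–[4], and there is a spectral theory of stability for Markov data [5]. These works analyze a given algorithm. Optimization at finite step size has been carried out in narrower classes. Bershad [6] and Douglas and Meng [7] obtained normalized gains as optimum data nonlinearities for white inputs, and Défossez and Bach [8] optimized the sampling of i.i.d. data for LMS. Error nonlinearities were studied under simplifying assumptions in [9] and [10]. Recent comparisons of rate and noise [11]–[13] concern momentum recursions, which are not of the form (2). We know of no earlier finite-step bound that holds uniformly over history-dependent gains and ergodic inputs.

In this paper, we prove such bounds. For $p=1$, we give an inequality that is valid at every step size, and we find the largest efficacy possible when the normalized step does not exceed a given $\beta<1$. This value is strictly greater than $1/N$. For $p\ge2$, we give a bound under an explicit restriction on the size of the gains. An example shows that some restriction is necessary, since under the assumptions of [1] alone the true efficacy can be infinite at arbitrarily small step sizes. For $p=1$ and independent, conditionally isotropic data, we solve the optimization problem at every level of misadjustment. We also treat monotone error nonlinearities in Gaussian noise.

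Section II contains the assumptions and an exact identity on which the bounds rest. The performance measure is defined in Section III, and the main results appear in Section IV. Section V gives examples, and Section VI concludes the paper. The lemmas are proved in the Appendix.

## II. Background Material

Vectors are uppercase, matrices are boldface, and $x^+=\max\{x,0\}$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Relations between random variables hold almost surely (a.s.). When $p=1$, we speak of a *single-error* algorithm and write

$$K_n=K_{n,0},\qquad a_n=X_n^tK_n,\qquad \ell_n=-\log|1-a_n|.$$

The update multiplies the current error by $1-a_n$, so $a_n$ is the *normalized step*.

### A. Assumptions

Except in Section IV-D, we assume the following.

**A1)** The process $\{X_n,K_{n,0},\dots,K_{n,p-1}\}$, $n\in\mathbb Z$, is stationary and ergodic. The matrix $\boldsymbol Q=\mathbb E\{X_nX_n^t\}$ is finite and positive definite, and $\mathbb E\log^+\|K_{n,i}\|<\infty$.

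**A2)** The noise $\{w_n\}$ is white, has zero mean and variance $\sigma_w^2>0$, and is independent of the process in A1.

Compared with [1], we add ergodicity and drop the fourth moments. The gains need not be proportional to a step size. They may even depend on future inputs, a freedom that we use in Section IV-B.

### B. Excess Mean Square Error

The error vector $\Delta_n=W_n-W_*$ satisfies

$$\Delta_n=\boldsymbol F_n\Delta_{n-1}+\sum_{i=0}^{p-1}K_{n,i}w_{n-i},\qquad \boldsymbol F_n=\boldsymbol I-\sum_{i=0}^{p-1}K_{n,i}X_{n-i}^t. \tag{3}$$

Let $\boldsymbol\Phi_{n,k}=\boldsymbol F_n\cdots\boldsymbol F_{k+1}$ and $\Gamma_n=\boldsymbol\Phi_{n,0}\Delta_0$, where $\Delta_0$ is deterministic. As in [1], the power of the excess error $e_n=X_n^t\Delta_{n-1}$ is the sum of a transient part $\gamma_n=\mathbb E(X_n^t\Gamma_{n-1})^2$ and a part $\pi_n$ due to the noise.

The response of (3) to a unit noise impulse at time $k$ is

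$$H_{n,k}=\boldsymbol F_nH_{n-1,k}+K_{n,n-k}\quad(n\ge k),\qquad H_{n,k}=0\quad(n<k), \tag{4}$$

where $K_{n,i}=0$ for $i\ge p$. With $h_{n,k}=X_n^tH_{n-1,k}$, the steady-state *misadjustment* is

$$\mathcal M=\sum_{l\ge1}\mathbb E\,h_{l,0}^2. \tag{5}$$

For $p=1$, we have $\pi_n/\sigma_w^2\to\mathcal M$. For $p\ge2$, the noise in the start-up samples can only increase $\pi_n$, so $\liminf\pi_n/\sigma_w^2\ge\mathcal M$.

### C. Convergence Rate and Steady-State Covariance

The *mean square rate* $\lambda_{\rm ms}$ is the supremum of the numbers $c$ such that $\sum_ne^{cn}\gamma_n<\infty$ for every $\Delta_0$. This is the rate considered in [1], for the worst initial condition. The *pathwise rate* $\lambda$ is the supremum of the $c$ such that, for every $\Delta_0$,

$$\sum_ne^{cn}(X_n^t\Gamma_{n-1})^2<\infty\quad\text{a.s.}$$

Clearly $\lambda_{\rm ms}\le\lambda$. We call an algorithm *stable* if $\lambda>0$ and $\mathcal M<\infty$. These quantities are unchanged by the whitening $X_n\to\boldsymbol Q^{-1/2}X_n$, $K_{n,i}\to\boldsymbol Q^{1/2}K_{n,i}$.

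We avoid the IA by working with the covariance conditioned on the inputs and gains.

**Lemma 1:** Let $p=1$ and $\lambda>0$, and put $r=2\mathbb E\,\ell_n$.

1) We have $N\lambda\le r$.

2) The matrix $\boldsymbol P_n=\sum_{k\le n}H_{n,k}H_{n,k}^t$ is finite and positive definite. With $m_n=X_n^t\boldsymbol P_{n-1}X_n$, we have $\mathcal M=\mathbb E\,m_n$.

3) If $r<\infty$, then $g_n=K_n^t\boldsymbol P_{n-1}^{-1}K_n/(1-a_n)^2$ satisfies

$$\mathbb E\log(1+g_n)=r. \tag{6}$$

Moreover, $\mathbb E|h_{l,0}|\le\sqrt{\mathcal Mr}$ for every $l\ge1$.

*Proof:* See the Appendix. ■

*Comment:* Identity (6) says that the volume removed from the error ellipsoid by adaptation is restored by the noise. It is a finite-step counterpart of the trace identity [1, eq. (26)]. Balances of this kind are familiar from entropy treatments of the Kalman filter [14] and of Bode's integral [15].

## III. Nonlocal Performance Measure

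We define the efficacy of a stable algorithm as

$$\mathrm{EFF}=\frac{\lambda}{4\mathcal M}. \tag{7}$$

By [1, eq. (21)], the local efficacy is the first-order approximation of the same ratio, formed with $\lambda_{\rm ms}$ and $\lim\pi_n/\sigma_w^2$. By Section II, every upper bound on (7) also holds for the exact value of that ratio.

We next introduce the constant in our main bound. For $0<\beta<1$, let $\ell_\beta=-\log(1-\beta)$, and let $\theta_\beta>0$ be the solution of

$$e^{-\theta}+\frac{\theta}{\sinh\theta}=\frac{2(1-\beta)}{\beta}\,\ell_\beta. \tag{8}$$

The left side decreases from 2 to 0 and the right side lies in $(0,2)$, so the solution exists and is unique. Set

$$q_\beta=\frac{\beta}{2(1-\beta)\sinh\theta_\beta},\qquad\kappa(\beta)=\frac1{4q_\beta(1-q_\beta)}. \tag{9}$$

**Lemma 2:** For $q>0$ and $\ell\ge0$, define $\theta$ by $2q\sinh\theta=e^\ell-1$, and let

$$\psi_q(\ell)=q(1-e^{-2\theta}+2\theta)-2\ell.$$

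1) If $m,g\ge0$, $a\ne1$, $mg\ge a^2/(1-a)^2$, and $\ell=-\log|1-a|$, then

$$m+q^2\log(1+g)\ge2q\ell+q\,\psi_q(\ell^+). \tag{10}$$

2) For $\ell\ge0$, we have $\psi_{1/2}(\ell)\ge-\ell^3/3$.

3) We have $1/2<q_\beta<1$ and $\theta_\beta>\ell_\beta$. The function $\psi_{q_\beta}$ is nonnegative on $[0,\ell_\beta]$ and vanishes at $\ell_\beta$. Furthermore,

$$1<\kappa(\beta)<1+\frac{\beta^2}{4(1-\beta)}, \tag{11}$$

and $\kappa(\beta)=1+\beta^2/9+o(\beta^2)$ as $\beta\to0$.

*Proof:* See the Appendix. ■

## IV. Efficacy Bounds and Optimum Algorithms

We treat single-error algorithms first and then reduce the general model to them. Throughout, $z_n=X_n^t\boldsymbol Q^{-1}X_n$.

### A. Sharp Bound for Single-Error Algorithms

**Theorem 1:** Let $p=1$, assume A1 and A2, and let $0<\beta<1$.

1) Every stable algorithm satisfies

$$N\lambda\le4\mathcal M+\tfrac23\,\mathbb E(\ell_n^+)^3. \tag{12}$$

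2) Every stable algorithm with $a_n\le\beta$ satisfies

$$\mathrm{EFF}\le\frac{\kappa(\beta)}N. \tag{13}$$

3) For every $N$ and $\beta$, the constant in (13) is the best possible. It is approached by tapped delay line inputs with gains that depend only on $X_n$, for which $0<a_n\le\beta$ and $\lambda_{\rm ms}=\lambda$.

4) For every input satisfying A1, the gain

$$K_n=\frac{\mu\boldsymbol Q^{-1}X_n}{1+\mu z_n/2}\,\mathbb 1\{\mu z_n\le\beta\} \tag{14}$$

has $0\le a_n\le\beta$ and is stable for small $\mu>0$. It satisfies $\liminf_{\mu\to0}\mathrm{EFF}\ge1/N$.

*Proof:* For 1) and 2), we may assume $r<\infty$. Otherwise the right side of (12) is infinite and $a_n\le\beta$ is impossible. The Schwarz inequality gives $a_n^2\le m_nK_n^t\boldsymbol P_{n-1}^{-1}K_n$, so (10) applies to $m_n$, $g_n$, and $a_n$. Taking expectations and using (6), we obtain

$$q(1-q)\,r\le\mathcal M-q\,\mathbb E\,\psi_q(\ell_n^+).$$

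With $q=1/2$, Lemma 2 gives $r\le4\mathcal M+\frac23\mathbb E(\ell_n^+)^3$. If $a_n\le\beta$, then $\ell_n^+\le\ell_\beta$, and the choice $q=q_\beta$ gives

$$r\le4\kappa(\beta)\mathcal M. \tag{15}$$

Since $N\lambda\le r$, both (12) and (13) follow.

To prove 3), first let $N=1$. With input $x_n$ and gain $a_n/x_n$, the conditional variance satisfies

$$P_n/P_{n-1}=(1-a_n)^2+a_n^2/m_n,\qquad m_n=x_n^2P_{n-1}. \tag{16}$$

Write $q=q_\beta$, $m^*=q^2(1-e^{-2\theta_\beta})$, and $\delta=2(\theta_\beta-\ell_\beta)>0$. We prescribe a periodic sequence of pairs $(a_n,m_n)$, each period consisting of one pair $(\beta,m^*)$ followed by $J$ pairs $(\alpha,q\alpha)$.

For the first pair, the ratio in (16) equals $e^\delta$. For the others, it equals $1-(2-1/q)\alpha+\alpha^2$. For large $J$, let $\alpha$ be the smaller positive number that makes this ratio $e^{-\delta/J}$. Then $J\alpha\to q\delta/(2q-1)$ as $J\to\infty$.

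Starting from $P_0=1$, (16) defines a periodic sequence $P_n\in[1,e^\delta]$, and we set $x_n=(m_n/P_{n-1})^{1/2}$. Because $0<a_n<1$, this periodic solution is the steady-state variance. A uniformly distributed time shift makes the input and gain stationary and ergodic. As $J\to\infty$,

$$(J+1)\lambda\to2\ell_\beta+\frac{2q\delta}{2q-1},\qquad(J+1)\mathcal M\to m^*+\frac{q^2\delta}{2q-1}.$$

The equality $\psi_q(\ell_\beta)=0$ reads $m^*+q^2\delta=2q(1-q)\ell_\beta$. Hence the second limit is $q(1-q)$ times the first, and $\mathrm{EFF}\to\kappa(\beta)$.

For general $N$, insert $N-1$ zeros between consecutive values $x_n$ and feed the result into a delay line, again with a uniform time shift. Use the gain $aX_n/\|X_n\|^2$, where $a$ is the step belonging to the one nonzero sample in the line. Each coordinate then runs the scalar algorithm once every $N$ samples. Thus $\mathcal M$ is unchanged and $\lambda$ is divided by $N$. For large $J$, the value of $\|X_n\|$ determines which of the two steps is used. Periodicity gives $\lambda_{\rm ms}=\lambda$.

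To prove 4), take $\boldsymbol Q=\boldsymbol I$, so that $\|\boldsymbol F_n\|\le1$. By (25) in the Appendix and the subexponential growth of $X_n$,

$$\lambda\ge-\frac2l\,\mathbb E\log\|\boldsymbol\Phi_{l,0}\|\quad\text{for every } l\geq1.$$

For fixed $l$ and a fixed sample path, $\boldsymbol\Phi_{l,0}=\boldsymbol I-\mu\sum_{k=1}^lX_kX_k^t+O(\mu^2)$. Fatou's lemma therefore gives

$$\liminf_{\mu\to0}\frac\lambda\mu\ge2\,\mathbb E\,\lambda_{\min}\Big(\frac1l\sum_{k=1}^lX_kX_k^t\Big).$$

Letting $l\to\infty$, the ergodic theorem and Fatou's lemma show that the left side is at least 2.

Direct substitution shows that $\boldsymbol P=(\mu/2)\boldsymbol I$ satisfies $\boldsymbol F_n\boldsymbol P\boldsymbol F_n^t+K_nK_n^t=\boldsymbol P$ for every value of $X_n$. For small $\mu$, we have $\boldsymbol\Phi_{n,k}\to0$ as $k\to-\infty$, so iterating gives $\boldsymbol P_n=\boldsymbol P$. Hence $\mathcal M=\mu N/2$ exactly, and 4) follows. ■

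**Corollary 1:** For every input satisfying A1, the supremum of the efficacy over stable single-error algorithms with $a_n\le\beta$ lies between $1/N$ and $\kappa(\beta)/N$.

*Comment:* Apart from the truncation, (14) is the midpoint discretization of LMS-Newton. The exactness of its covariance parallels a known property of the trapezoidal scheme for Gaussian Langevin dynamics [16]. Part 4) concerns the pathwise rate only.

### B. Bound for the General Model

For $p\ge2$, the restriction on the normalized step takes the following form.

**A3)** There are constants $\beta_0,\dots,\beta_{p-1}$, with sum $\beta$, such that $|X_j^tK_{n,i}|\le\beta_i$ whenever $|j-n|\le2p-2$.

**Theorem 2:** Let $p\ge2$, and assume A1–A3 with $(p-1)\beta\le1/20$. Then every stable algorithm satisfies

$$\mathrm{EFF}\le\frac1{N\,[1-7(p-1)\beta]}. \tag{17}$$

The difficulty is that each noise sample is used $p$ times. The next lemma removes this reuse by an exact change of variables, at the price of a noncausal gain. Put

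$$\eta=\beta(1+\beta)^{p-1},\qquad\tilde\beta=\frac{\eta}{1-(p-1)\eta},\qquad\tau=(p-1)\tilde\beta.$$

Under the hypotheses of the theorem, $\tilde\beta\le1.11\beta$ and $\tau\le0.0555$.

**Lemma 3:** Under the hypotheses of Theorem 2, there is a single-error algorithm with the same input, whose gain $\tilde K_n$ satisfies A1 and

$$|X_j^t\tilde K_n|\le\tilde\beta,\qquad n\le j\le n+p-1. \tag{18}$$

Denoting its quantities by tildes, we have

$$|\tilde e_n|\le|e_n|+2\tilde\beta\sum_{i=1}^{p-1}|\tilde e_{n-i}|,\qquad n\ge p, \tag{19}$$

in each of the following cases:

a) $e_n=h_{n,0}$ and $\tilde e_n=\tilde h_{n,0}$;

b) $\tilde e_n=X_n^t\tilde\Gamma_{n-1}$ with arbitrary $\tilde\Gamma_0$, and $e_n=X_n^t\Gamma_{n-1}$ with a suitable random $\Gamma_0$.

*Proof:* See the Appendix. ■

*Proof of Theorem 2:* We first compare the rates. Let $0<c<\min\{\lambda,2/(p-1)\}$. In case b), $\sum e^{cn}e_n^2<\infty$ by linearity in $\Gamma_0$. Put $s_L=(\sum_{n=1}^Le^{cn}\tilde e_n^2)^{1/2}$. Minkowski's inequality and (19) give

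$$s_L\le s_{p-1}+\Big(\sum_ne^{cn}e_n^2\Big)^{1/2}+2\tau e^{c(p-1)/2}s_L.$$

The last coefficient is less than one, so $s_L$ is bounded. Thus $\tilde\lambda\ge\min\{\lambda,2/(p-1)\}$. On the other hand, Lemma 1 gives

$$\tilde\lambda\le\tilde r\le-2\log(1-\tilde\beta)<2/(p-1).$$

It follows that $\lambda\le\tilde\lambda\le\tilde r/N$.

We next compare the misadjustments. Writing (4) for the reduced algorithm, we find

$$\tilde h_{l,0}=X_l^t\tilde K_0-\sum_{j=1}^{l-1}(X_l^t\tilde K_j)\,\tilde h_{j,0}.$$

By (18) and induction, $|\tilde h_{l,0}|\le\tilde\beta(1+\tilde\beta)^{l-1}\le\tilde\beta e^\tau$ for $1\le l<p$. By case a) of (19), all the numbers $u_l=\mathbb E\,\tilde h_{l,0}^2$ are then finite, and

$$\Big(\sum_{l=p}^Lu_l\Big)^{1/2}\le\sqrt{\mathcal M}+2\tau\Big(\sum_{l=1}^Lu_l\Big)^{1/2}. \tag{20}$$

Since $2\tau<1$, we conclude that $\tilde{\mathcal M}<\infty$. We may therefore apply (15), which gives $\tilde r\le4\tilde\kappa\tilde{\mathcal M}$ with $\tilde\kappa=\kappa(\tilde\beta)$. By (11), $\tilde\kappa\le1+0.02\tau$.

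The terms missing from the left side of (20) are controlled by Lemma 1:

$$\sum_{l=1}^{p-1}u_l\le\tilde\beta e^\tau\sum_{l=1}^{p-1}\mathbb E|\tilde h_{l,0}|\le\tau e^\tau\sqrt{\tilde{\mathcal M}\tilde r}\le2.12\,\tau\tilde{\mathcal M}.$$

Letting $L\to\infty$ in (20) yields

$$\mathcal M\ge\big(\sqrt{1-2.12\tau}-2\tau\big)^2\tilde{\mathcal M}\ge(1-6.12\tau)\tilde{\mathcal M}.$$

Consequently,

$$N\lambda\le4\tilde\kappa\tilde{\mathcal M}\le\frac{4(1+0.02\tau)\mathcal M}{1-6.12\tau}\le\frac{4\mathcal M}{1-6.14\tau}.$$

Since $6.14\tau\le7(p-1)\beta$, this proves (17). ■

**Corollary 2:** Let $K_{n,i}=\mu Z_{n,i}$ with $X_n$ and $Z_{n,i}$ bounded. As $\mu\to0$, the efficacy of a stable algorithm is at most $1/N+O(\mu)$, and for $p=1$ it is at most $1/N+O(\mu^2)$. The constants depend only on $p$ and on the bounds.

Thus, for bounded ergodic data, the bound of [1, Th. 3] holds for the true rate and the true misadjustment, with an explicit remainder. The $Z_{n,i}$ may also vary with $\mu$, provided that they remain uniformly bounded.

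### C. Optimum Algorithm for Independent Data

Suppose now that $p=1$ and that the pairs $(X_n,K_n)$ are i.i.d., which is the case in which the IA is exact. We impose no restriction on the step. Call the input *conditionally isotropic* if

$$\mathbb E\{X_nX_n^t\mid z_n\}=\frac{z_n}N\,\boldsymbol Q. \tag{21}$$

This holds for zero-mean Gaussian and other elliptical inputs. By symmetry, it also holds for every invertible linear transformation of a vector with i.i.d. symmetric entries. Dropping the time index, define for $\mu>0$

$$s_\mu=1-\mathbb E\frac1{(1+\mu z)^2},\qquad\mathcal M_\mu=\frac{N}{s_\mu}\,\mathbb E\frac{\mu^2z}{(1+\mu z)^2}.$$

**Theorem 3:** Assume A1 and A2, and consider single-error algorithms with i.i.d. pairs $(X_n,K_n)$, $\lambda_{\rm ms}>0$, and $\mathcal M<\infty$. Put $\rho=e^{-\lambda_{\rm ms}}$.

1) For any input distribution, $N(1-\rho)\le\mathbb P(X\ne0)$. If $\mathcal M<1$, then also $N(1-\rho)\le4\mathcal M/(1+\mathcal M)^2$.

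2) If (21) holds, then for every $\mu>0$ the constraint $\mathcal M\le\mathcal M_\mu$ implies $N(1-\rho)\le s_\mu$. Equality holds if and only if

$$K_n=\frac{\mu\,\boldsymbol Q^{-1}X_n}{1+\mu X_n^t\boldsymbol Q^{-1}X_n}. \tag{22}$$

The misadjustment of this gain is $\mathcal M_\mu$.

*Proof:* Take $\boldsymbol Q=\boldsymbol I$. Since $\gamma_2$ and $\mathbb E\,h_{1,0}^2$ are finite, $\boldsymbol F$ and $K$ have finite second moments. On symmetric matrices, define $\mathcal L(\boldsymbol S)=\mathbb E\{\boldsymbol F\boldsymbol S\boldsymbol F^t\}$. Then $\gamma_{n+1}=\mathrm{trace}\{\mathcal L^n(\Delta_0\Delta_0^t)\}$, so $\rho$ is the spectral radius of $\mathcal L$.

Let $s=\mathbb E\{2a-a^2\}$. For $\rho'>\rho$, the positive definite matrix $\boldsymbol S=\sum_{n\ge0}(\rho')^{-n}\mathcal L^n(\boldsymbol I)$ satisfies $\mathcal L(\boldsymbol S)\le\rho'\boldsymbol S$. Therefore, by the Schwarz inequality,

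$$N\rho'\ge\mathrm{trace}\{\boldsymbol S^{-1}\mathcal L(\boldsymbol S)\}=N-2\mathbb E\,a+\mathbb E\{(K^t\boldsymbol S^{-1}K)(X^t\boldsymbol SX)\}\ge N-s.$$

Hence $N(1-\rho)\le s\le\mathbb P(X\ne0)$.

The matrix $\boldsymbol P=\mathbb E\,\boldsymbol P_n$ is positive definite by Lemma 1. By independence, its trace is $\mathcal M$, and

$$\boldsymbol P=\mathcal L(\boldsymbol P)+\mathbb E\{KK^t\}. \tag{23}$$

Let $m=X^t\boldsymbol PX$. Multiplying (23) by $\boldsymbol P^{-1}$ and taking traces gives $2\mathbb E\,a=\mathbb E\{(1+m)K^t\boldsymbol P^{-1}K\}$. Thus, for $0<\nu<1$,

$$(1-\nu)s=\mathbb E\big\{2X^tK-(1-\nu)(X^tK)^2-\nu(1+m)K^t\boldsymbol P^{-1}K\big\}\le\mathbb E\frac m{m+\nu}. \tag{24}$$

Indeed, the expression in braces is a strictly concave quadratic in $K$, whose maximum $m/(m+\nu)$ is attained at $K=\boldsymbol PX/(m+\nu)$. Since $\mathbb E\,m=\mathcal M$, Jensen's inequality with $\nu=(1-\mathcal M)/2$ completes the proof of 1).

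Now assume (21). For the gain (22),

$$\mathcal L(\boldsymbol I)=\Big(1-\frac{s_\mu}N\Big)\boldsymbol I,\qquad\mathbb E\{KK^t\}=\frac1N\,\mathbb E\Big\{\frac{\mu^2z}{(1+\mu z)^2}\Big\}\boldsymbol I.$$

Hence this gain has $\rho=1-s_\mu/N$ and $\mathcal M=\mathcal M_\mu$.

For any gain with $\mathcal M\le\mathcal M_\mu$, choose $\nu=\mathcal M_\mu/(N\mu)$. The definitions give $0<\nu<1/2$ and $(1-\nu)s_\mu=\mathbb E\{\mu z/(1+\mu z)\}$. By (21), $\mathbb E\{m\mid z\}=z\mathcal M/N\le\nu\mu z$. The conditional Jensen inequality in (24) now gives $s\le s_\mu$, as required.

Suppose finally that $N(1-\rho)=s_\mu$. Equality in the preceding steps forces $m=\nu\mu z$ and $K=\boldsymbol PX/[\nu(1+\mu z)]$. By (21), $\mathbb E\{KK^t\}=c\boldsymbol P^2$ for some $c>0$.

The matrix $\boldsymbol P^{-1/2}\boldsymbol F\boldsymbol P^{1/2}$ is now symmetric. Therefore $\mathcal L$ is self-adjoint for the inner product $\mathrm{trace}\{\boldsymbol P^{-1}\boldsymbol S_1\boldsymbol P^{-1}\boldsymbol S_2\}$. Its Rayleigh quotient at $\boldsymbol P$ is $1-s/N=\rho$, so $\mathcal L(\boldsymbol P)=\rho\boldsymbol P$. Equation (23) becomes $(1-\rho)\boldsymbol P=c\boldsymbol P^2$, and $\boldsymbol P$ is a multiple of $\boldsymbol I$. Since $m=\nu\mu z$, the multiple is $\nu\mu$, which gives (22). ■

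The theorem covers every level of misadjustment. The function $\mathcal M_\mu$ is continuous, tends to zero as $\mu\to0$, and tends to $\mathcal M_\infty=N\,\mathbb E\{1/z\mid z>0\}$ as $\mu\to\infty$. If $\mathcal M_\infty$ is finite, the gain $\boldsymbol Q^{-1}X/z$, taken to be zero when $z=0$, has this misadjustment. It attains the absolute limit $N(1-\rho)=\mathbb P(X\ne0)$, so nothing is gained by allowing a larger misadjustment.

*Comment:* At every level below $\mathcal M_\infty$, LMS-Newton is strictly suboptimal unless $z$ takes only one nonzero value. The gain (22) itself is known. It is the Newton version of the normalized gains of [6] and [7] and of the implicit update of [17]. What Theorem 3 adds is its optimality and uniqueness among all vector gains. Trace arguments for the bound $\rho\ge1-1/N$ are also known for randomized projection methods [18].

### D. Algorithms That Are Nonlinear in the Error

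Consider finally

$$W_n=W_{n-1}+G_n(\epsilon_n),\qquad\epsilon_n=y_n-X_n^tW_{n-1},$$

where $\{X_n\}$ is any fixed sequence and each $G_n:\mathbb R\to\mathbb R^N$ is a given continuously differentiable function. The transient and noise parts can no longer be separated. We therefore use the rate of forgetting of the initial condition and the time-averaged misadjustment:

$$\lambda_{\rm f}=\liminf_{n\to\infty}\Big(-\frac2n\,\mathbb E\log\Big\|\frac{\partial W_n}{\partial W_0}\Big\|\Big),\qquad\overline{\mathcal M}=\limsup_{n\to\infty}\frac1{n\sigma_w^2}\sum_{k=1}^n\mathbb E\,e_k^2.$$

**Theorem 4:** Let the noise be i.i.d. zero-mean Gaussian. Let $W_0$ be Gaussian with nonsingular covariance and independent of the noise. Assume that $f_n=X_n^tG_n$ satisfies $0\le f_n'\le\beta$, with $0<\beta<1$, and that $\mathbb E\|\Delta_n\|^2$ is finite and at most $e^{o(n)}$. Then

$$\lambda_{\rm f}\le\frac{4\overline{\mathcal M}}{N(1-\beta)}.$$

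*Proof:* By scaling, take $\sigma_w=1$. Write $f=f_n(\epsilon_n)$ and $\alpha_n=\mathbb E\,f_n'(\epsilon_n)$, and note that $\epsilon_n=w_n-e_n$. Let

$$\zeta_n=\epsilon_n-X_n^t\Delta_n=w_n-2e_n-f.$$

Each of the maps

$$(\Delta_{n-1},w_n)\to(\Delta_{n-1},\epsilon_n)\to(\Delta_n,\epsilon_n)\to(\Delta_n,\zeta_n)$$

is a bijection with unit Jacobian. With $\mathcal H$ denoting differential entropy, subadditivity gives

$$\mathcal H(\Delta_{n-1})+\mathcal H(w_n)\le\mathcal H(\Delta_n)+\mathcal H(\zeta_n).$$

By induction and the finiteness of the second moments, all these entropies are finite. The maximum entropy property of the Gaussian law gives $\mathcal H(\zeta_n)-\mathcal H(w_n)\le(\operatorname{Var}\zeta_n-1)/2$.

Gaussian integration by parts gives $\operatorname{Cov}(w_n,f)=\alpha_n$. Since $\mathbb E\{f\mid e_n\}$ is nonincreasing in $e_n$, we have $\operatorname{Cov}(e_n,f)\le0$. Since $f_n(\epsilon)$ and $\beta\epsilon-f_n(\epsilon)$ are both nondecreasing,

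$$\operatorname{Var}f\le\beta\operatorname{Cov}(\epsilon_n,f)=\beta[\alpha_n-\operatorname{Cov}(e_n,f)].$$

These three relations give $\operatorname{Var}\zeta_n-1\le4\mathbb E\,e_n^2-(2-\beta)\alpha_n$. Hence

$$(2-\beta)\alpha_n\le4\mathbb E\,e_n^2+2[\mathcal H(\Delta_n)-\mathcal H(\Delta_{n-1})].$$

The growth assumption implies $\mathcal H(\Delta_n)\le o(n)$. Summing over time, we obtain $\limsup n^{-1}\sum_{k\le n}\alpha_k\le4\overline{\mathcal M}/(2-\beta)$.

Finally, $\|\partial W_n/\partial W_0\|^N$ is at least the determinant $\prod_{k\le n}[1-f_k'(\epsilon_k)]$. By convexity, $-\log(1-x)\le x\ell_\beta/\beta$ on $[0,\beta]$. Therefore

$$N\lambda_{\rm f}\le\frac{8\ell_\beta\overline{\mathcal M}}{\beta(2-\beta)}=\frac{4\overline{\mathcal M}}{1-\beta}\cdot\frac{\ell_\beta}{\sinh\ell_\beta}\le\frac{4\overline{\mathcal M}}{1-\beta}.\qquad■$$

## V. Examples

The following examples are evaluated from exact formulas and involve no simulation.

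*Size of the constant:* Solving (8) numerically gives $\kappa(0.1)\approx1.001$, $\kappa(0.5)\approx1.05$, and $\kappa(0.9)\approx1.46$. Thus a single-error algorithm that never removes more than half of the current error cannot exceed $1/N$ by more than about 5%, whatever the dependence in its input and the memory of its gain.

*Sliding window:* Let $N=1$, $X_n=1$, and $K_{n,i}=\beta/p$. Then $\lambda=2\ell_\beta$. The steady-state error is a $p$-point average of a first-order autoregression, so

$$\mathcal M=\frac{\beta}{2-\beta}\cdot\frac1{p^2}\sum_{i,j=1}^p(1-\beta)^{|i-j|}.$$

For fixed $p$, this gives

$$\mathrm{EFF}=1+\frac{p^2-1}{3p}\,\beta+O(\beta^2).$$

The correction in (17) therefore has the right order, and the number 7 cannot be replaced by anything smaller than $1/2$ (take $p=2$). For $p=1$, the efficacy is $(2-\beta)\ell_\beta/(2\beta)$, which shows that $\kappa(\beta)\to\infty$ as $\beta\to1$.

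*Necessity of a restriction on the step:* Let $\omega$ be a uniformly distributed 2-adic integer, let $v$ denote the 2-adic valuation, and take $N=1$ and $X_n=[1+v(\omega+n)]^{1/2}$. This input is stationary and ergodic. The value $X_n^2=j$ occurs exactly once every $2^j$ samples, so all moments are finite and the assumptions of [1] hold.

Apply LMS with $\mu=1/j$. Then $\boldsymbol F_n=0$ once every $2^j$ samples. Hence $\gamma_n$ vanishes after finitely many steps, and (5) is a finite sum of finite terms. The true efficacy is thus infinite along a sequence of step sizes tending to zero, although the local efficacy equals one.

## VI. Conclusion

We have extended the local efficacy bound of [1] to finite step sizes and stationary ergodic data, without the IA. For single-error algorithms with normalized step at most $\beta<1$, the best bound over all inputs is $\kappa(\beta)/N$. Algorithms that reuse errors, with gains restricted as in Theorem 2, obey a similar bound with a correction of order $(p-1)\beta$. For independent, conditionally isotropic data, normalized LMS-Newton is the single-error algorithm with the highest mean square rate at every level of misadjustment. We do not claim that the constants in Theorems 2 and 4 are the best possible. For a prescribed dependent input, the exact optimum within the interval of Corollary 1 remains open.

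## Appendix

We use the Furstenberg–Kesten theorem [19], [20] in the following form. If $\{\boldsymbol F_n\}$ is stationary and ergodic with $\mathbb E\log^+\|\boldsymbol F_n\|<\infty$, then a.s.

$$\lim_{n\to\infty}\frac{\log\|\boldsymbol\Phi_{n,0}\|}n=\lim_{n\to\infty}\frac{\log\|\boldsymbol\Phi_{0,-n}\|}n=\inf_{l\ge1}\frac{\mathbb E\log\|\boldsymbol\Phi_{l,0}\|}l. \tag{25}$$

The statement for backward products follows by transposition and time reversal. Also, by A1 and the Borel–Cantelli lemma, $\|X_n\|$ and $\|K_{n,i}\|$ are at most $e^{o(|n|)}$.

*Proof of Lemma 1:* We have $\Gamma_n-\Gamma_{n-1}=-K_nX_n^t\Gamma_{n-1}$. For $0<c<\lambda$, these increments have norm at most $e^{-cn/2+o(n)}$. Thus $\Gamma_n$ converges at this speed to a limit $\Gamma_\infty$, and $X_n^t\Gamma_\infty\to0$. Since $n^{-1}\sum_{k=1}^nX_kX_k^t\to\boldsymbol Q$, it follows that $\Gamma_\infty=0$.

The limit in (25) is therefore at most $-\lambda/2$. Part 1) now follows from the ergodic theorem and

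$$\prod_{k=1}^n|1-a_k|=|\det\boldsymbol\Phi_{n,0}|\le\|\boldsymbol\Phi_{n,0}\|^N.$$

By (25), $H_{n,k}=\boldsymbol\Phi_{n,k}K_k$ decays exponentially as $k\to-\infty$, so $\boldsymbol P_n$ is finite. Telescoping gives

$$\boldsymbol I-\boldsymbol\Phi_{n,j}=\sum_{k=j+1}^nH_{n,k}X_k^t.$$

If $\boldsymbol P_nV=0$, then $V^t=V^t\boldsymbol\Phi_{n,j}\to0$ as $j\to-\infty$. Hence $\boldsymbol P_n$ is positive definite. Since $m_n=\sum_{k<n}h_{n,k}^2$, part 2) follows.

Let $r<\infty$, so that $a_n\ne1$. We have $\boldsymbol P_n=\boldsymbol F_n\boldsymbol P_{n-1}\boldsymbol F_n^t+K_nK_n^t$ and $\boldsymbol F_n^{-1}K_n=K_n/(1-a_n)$. The formulas for a rank-one update give

$$d_n:=\log\frac{\det\boldsymbol P_n}{\det\boldsymbol P_{n-1}}=-2\ell_n+\log(1+g_n),\qquad K_n^t\boldsymbol P_n^{-1}K_n=\frac{g_n}{1+g_n}.$$

Since $d_n$ is bounded below by an integrable variable, its averages converge a.s. to $\mathbb E\,d_n\in(-\infty,\infty]$. These averages equal $(\log\det\boldsymbol P_n-\log\det\boldsymbol P_0)/n$, which tends to zero in probability by stationarity. Thus $\mathbb E\,d_n=0$, which is (6).

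Finally, $h_{l,0}=V^tK_0$ with $V=\boldsymbol\Phi_{l-1,0}^tX_l$, and $V^t\boldsymbol P_0V=\sum_{k\le0}h_{l,k}^2\le m_l$. Hence

$$h_{l,0}^2\le m_l\,K_0^t\boldsymbol P_0^{-1}K_0\le m_l\log(1+g_0).$$

The Schwarz inequality and (6) give $\mathbb E|h_{l,0}|\le\sqrt{\mathcal Mr}$. ■

*Proof of Lemma 2:* For $\ell\le0$, inequality (10) is trivial. For $\ell>0$, we have $|a|/|1-a|\ge e^\ell-1=2q\sinh\theta$. The left side of (10) is therefore at least

$$\frac{4q^2\sinh^2\theta}g+q^2\log(1+g).$$

The derivative in $g$ changes sign only where $g^2/(1+g)=4\sinh^2\theta$, that is, at $g=e^{2\theta}-1$. The minimum is $q^2(1-e^{-2\theta}+2\theta)$, which proves 1).

Put $x=1-e^{-\theta}$. Since $d\theta/d\ell=e^\ell/(2q\cosh\theta)$, differentiation gives

$$\psi_q'(\ell)=2(e^{\ell-\theta}-1)=2x(2q-1-qx),\qquad\psi_q(0)=0. \tag{26}$$

For $q=1/2$, we obtain $\psi_q'=-x^2$ and $e^{\ell-\theta}\le1$. Then $dx/d\ell=e^{\ell-\theta}/\cosh\theta\le1$, so $x\le\ell$. This proves 2).

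For 3), note that

$$\psi_q(\ell)=(e^\ell-1)\Big(e^{-\theta}+\frac\theta{\sinh\theta}\Big)-2\ell.$$

Thus (8) and (9) state that $\psi_q(\ell_\beta)=0$ for $q=q_\beta$. By (26), $\psi_q$ is strictly decreasing if $q\le1/2$ and strictly increasing if $q\ge1$. Hence $1/2<q_\beta<1$.

For this value of $q$, (26) shows that $\psi_q$ increases up to the point $\ell=\theta=\log[q/(1-q)]$ and decreases afterward. Therefore $\psi_q\ge0$ on $[0,\ell_\beta]$, and $\psi_q'(\ell_\beta)<0$, which means $\theta_\beta>\ell_\beta$. We also get $q/(1-q)<1/(1-\beta)$, that is, $q<1/(2-\beta)$. This gives (11).

As $\beta\to0$, we have $q\to1/2$, and $x/\ell\to1$ uniformly on $(0,\ell_\beta]$. Integrating (26) over this interval gives

$$2q-1=q\,\frac{\int x^2\,d\ell}{\int x\,d\ell}=\frac\beta3+o(\beta).$$

The expansion follows from $\kappa=1/[1-(2q-1)^2]$. ■

*Proof of Lemma 3:* Fix $k$, and let $b_n=\max_{|j-k|<p}|X_j^tH_{n,k}|$. For $k\le n<k+p$, (4) and A3 give $b_n\le(1+\beta)b_{n-1}+\beta_{n-k}$, with $b_{k-1}=0$. Hence

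$$|X_j^tH_{n,k}|\le\eta\qquad\text{for }|j-k|<p,\quad k\le n<k+p. \tag{27}$$

Write $n'=n+p-1$. For any solution of (3), driven by any real sequence $\{w_n\}$, define

$$V_n=\Delta_{n'}-\sum_{k=n+1}^{n'}H_{n',k}w_k,\qquad\boldsymbol T_n=\boldsymbol I-\sum_{k=n+1}^{n'}H_{n',k}X_k^t.$$

From (3) and (4),

$$V_n=\boldsymbol F_{n'}V_{n-1}+H_{n',n}w_n,\qquad\boldsymbol T_n=\boldsymbol F_{n'}\boldsymbol T_{n-1}+H_{n',n}X_n^t. \tag{28}$$

If $\boldsymbol T_nU=0$, then by (27) the number $\max_{n<j\le n'}|X_j^tU|$ is at most $(p-1)\eta$ times itself. It is therefore zero, and so $U=0$. Thus $\boldsymbol T_n$ is invertible. The same argument, using A3, shows that $\boldsymbol F_n$ is invertible.

Set $\tilde K_n=\boldsymbol T_n^{-1}H_{n',n}$ and $\tilde\Delta_n=\boldsymbol T_n^{-1}V_n$. By (28),

$$\tilde\Delta_n=\tilde\Delta_{n-1}+\tilde K_n(w_n-\tilde e_n),\qquad\tilde e_n=X_n^t\tilde\Delta_{n-1}, \tag{29}$$

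which is the error recursion of a single-error algorithm. The identity

$$\tilde K_n=H_{n',n}+\sum_{k=n+1}^{n'}H_{n',k}X_k^t\tilde K_n$$

and (27) give (18). The same identity shows that $\mathbb E\log^+\|\tilde K_n\|<\infty$. Since $\tilde K_n$ is a time-invariant function of the process in A1, it satisfies A1.

The definition of $\tilde\Delta_{n-p}$ gives

$$e_n=X_n^t\tilde\Delta_{n-p}+\sum_{j=n-p+1}^{n-1}h_{n,j}\,(w_j-X_j^t\tilde\Delta_{n-p}).$$

By (29), for $n-p<j\le n$,

$$X_j^t\tilde\Delta_{n-p}=\tilde e_j-\sum_{k=n-p+1}^{j-1}X_j^t\tilde K_k\,(w_k-\tilde e_k).$$

Substitution yields

$$e_n=\tilde e_n+\sum_{k=n-p+1}^{n-1}c_{n,k}(w_k-\tilde e_k),\qquad c_{n,k}=h_{n,k}-X_n^t\tilde K_k+\sum_{j=k+1}^{n-1}h_{n,j}X_j^t\tilde K_k.$$

By (18) and (27), $|c_{n,k}|\le\eta+\tilde\beta+(p-1)\eta\tilde\beta=2\tilde\beta$. Thus (19) holds whenever $w_k=0$ for all $k\ge1$.

For case a), let $w$ be the unit impulse at time zero and $\Delta_n=H_{n,0}$. Then $V_n=0$ for $n<0$, so $\tilde\Delta_n=\tilde H_{n,0}$. For case b), take $w=0$ and $\Gamma_0=\boldsymbol\Phi_{p-1,0}^{-1}\boldsymbol T_0\tilde\Gamma_0$. ■
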